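\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{How Many Bits Can Data Replication Save? Near-Tight Bounds for High-Dimensional Nonconvex Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding stores each part of the training data on several devices, and it has recently been combined with biased compression and error feedback. We ask how much communication this redundancy can save when the devices may compute and transmit anything at all. Consider $N$ devices and an $L$-smooth nonconvex loss on $\mathbb{R}^D$ with initial gap $\Delta$, and let $\tau$ be the fractional number of devices needed to cover the data. We prove that finding an $\varepsilon$-stationary point takes $\tau DL\Delta/\varepsilon^2$ uplink bits, up to logarithmic factors. The result holds when $\tau$ is at least a fixed positive power of $N$, $L\Delta/\varepsilon^2$ exceeds a constant, the heterogeneity bound exceeds $\varepsilon$ by a logarithmic factor, and $D$ is at least polynomial in $N$ and $L\Delta/\varepsilon^2$. The lower bound covers all randomized interactive protocols with unlimited local computation and a free downlink. It remains valid when every pair of data subsets shares a device, where an instance built from two subsets is solved by one device alone. Deterministic rounding followed by a linear code attains the bound. For balanced allocations, we also obtain the optimal number of bandwidth-limited rounds under random stragglers, in the same regime and up to logarithmic factors.
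\end{abstract}

\section{Introduction}
In distributed learning (DL), a server trains a model on data subsets that are stored on many devices. Two obstacles have shaped the design of such systems.

One is the \textbf{cost of communication}. A gradient has as many entries as the model, so devices usually quantize or sparsify it. The compressor may be unbiased \cite{alistarh}, or it may be biased and corrected by error feedback \cite{karimireddy}.

The other is the presence of \textbf{stragglers}, which fail to respond in time. Gradient coding handles them by storing each subset on several devices \cite{tandon}. Stochastic gradient coding does so with a pairwise balanced allocation, in which any two subsets meet on a prescribed number of devices \cite{bitar}. Replication can also shorten the messages, since the holders of a subset can divide the work of reporting it \cite{ye,jahani,munim}.

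The two remedies have been joined. Li and Skoglund \cite{onebit} applied unbiased 1-bit quantization to stochastic gradient coding. Li, Xiao and Skoglund \cite{coco} then proposed COCO-EF, which uses biased compression with error feedback, and observed better learning for the same number of bits. This raises the question of where such improvements end: \emph{given a redundant allocation, what is the smallest number of bits with which any method can train the model?}

The question is not settled by the cost of aggregating one gradient. A device can optimize locally, keep memory, and send nonlinear functions of everything that it stores. Pairwise balance makes these options powerful. Any hard instance built from two subsets is solved outright by a device that holds both. Even the squared norm of the global gradient, being a sum of pairwise inner products, can be obtained from one scalar per device. Lower bounds must therefore contend with the \emph{number-on-the-forehead} (NOF) model of communication, in which each player sees all inputs except one \cite{bns}.

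In this work we answer the question for smooth nonconvex losses, in the regime of high dimension and high accuracy. The answer depends on the allocation through one number, its fractional covering number $\tau$. The relation to earlier results is as follows.
\begin{itemize}
\item The works \cite{bitar,onebit,coco} analyze particular algorithms. We keep the three assumptions on the losses made in \cite{coco}, impose nothing on the compressor, and optimize over all protocols.
\item The converses in \cite{tandon,ye,jahani} concern linear codes that recover a single gradient sum. Ours concerns the whole training task and does not require that any gradient be recovered.
\item The lower bounds in \cite{huang,tyurin} grow with the number of gradient steps, but they apply to zero-respecting algorithms with prescribed compressors. The bounds for convex problems in \cite{tsitsiklis,korhonen} apply to general protocols, but they are logarithmic in the accuracy and do not involve replication. We know of no earlier bound of the form ``dimension times number of steps'' for general protocols with replicated data.
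\end{itemize}

This paper makes three contributions.
\begin{itemize}
\item We prove that every protocol needs $\Omega(\tau DT_0/\log T_0)$ bits, where $T_0=L\Delta/\varepsilon^2$. This assumes $\tau\ge N^{\Omega(1)}$, $T_0$ above a constant, a heterogeneity bound $\beta\gtrsim\varepsilon\sqrt{\log T_0}$, and $D\gtrsim T_0^2(T_0+\log N)$. The bound also holds for any fixed allocation in which no device stores everything, with constants depending on that allocation.
\item For $D\ge N$, a deterministic method assembled from known coding ideas matches this bound up to logarithmic factors. For balanced allocations with replication $d\le N^{1-\Omega(1)}$, straggler probability $p$, and $B\le D/d$ bits per message, the optimal number of rounds in this regime is $DT_0/((1-p)dB)$, again up to logarithmic factors.
\item We obtain a bound linear in $D$, although the best known randomized NOF bound for set disjointness is only the square root of the input length \cite{sherstov}. In our construction, disjointness only prevents the devices from guessing the next step. The cost of computing that step comes from multiplication in a large field. An inclusion--exclusion identity adds up the costs of all steps.
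\end{itemize}

Several ideas are borrowed. Hiding a checkable certificate at an address that is expensive to compute is the cheat-sheet idea of \cite{aaronson,anshu}. Chain-like losses come from \cite{carmon}, and embeddings of communication problems into potential functions appear in \cite{babichenko}. Charging a randomly chosen group of devices is a form of symmetrization \cite{phillips}.

Section~\ref{model} sets up the problem, Section~\ref{method} describes the matching method, and Section~\ref{analysis} states the results. Section~\ref{conclusions} concludes. All proofs are in the appendices, and $\log$ denotes the base-two logarithm.

\section{Problem Model}
\label{model}
A server and $N$ devices seek a point $\hat\bt$ with $\|\nabla F(\hat\bt)\|\le\varepsilon$, where
\begin{equation}
F(\bt)=\sum_{k=1}^M f_k(\bt),\qquad \bt\in\mathbb{R}^D,
\end{equation}
and $f_k$ is the differentiable loss of subset $k$. Device $i$ stores the subsets with indices in $\mathcal{S}_i$. The allocation is fixed and public, every subset is stored somewhere, and the server has no data. The \emph{fractional covering number} of the allocation is
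\begin{equation}
\label{tau}
\tau\triangleq\min\Big\{\sum_{i=1}^N x_i:\ x_i\ge0,\ \sum_{i:\,k\in\mathcal{S}_i}x_i\ge1\ \text{for all }k\Big\}.
\end{equation}
We have $1\le\tau\le N$, and $\tau=1$ exactly when some device stores every subset. We call an allocation \emph{$d$-balanced} if each subset is on $d$ devices and each device stores at most $2Md/N$ subsets. In that case $N/(2d)\le\tau\le N/d$.

A \emph{protocol} has access to a public random string and proceeds in steps. In each step, using this string and the bits received so far, the server either outputs $\hat\bt$ or selects a device. The selected device $i$ sends one bit. This bit may be any function of the random string, all earlier bits, and the entire functions $\{f_k\}_{k\in\mathcal{S}_i}$. The cost is the number of bits received. Computation, memory and the downlink are thus free. Gradient codes, compressors, error feedback and local training are all special cases.

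For stragglers we use the model of \cite{bitar,coco}. In the \emph{round model}, each device straggles with probability $p<1$, independently across devices and rounds, and each non-straggler sends $B$ bits per round. The server decides whether to run a round before seeing its stragglers. The straggler pattern can be included in the random string, so a method in the round model is also a protocol.

\section{COVER: Gradient Descent over a Fractional Cover}
\label{method}
We first describe the method that will match the lower bound. It applies the principle of communication-efficient gradient coding \cite{ye,jahani} to rounded gradients. Write
\begin{equation}
T_0\triangleq L\Delta/\varepsilon^2,
\end{equation}
where $L$ and $\Delta$ are the smoothness constant and initial gap defined in Section~\ref{analysis}.

Before training, fix a feasible point $(x_i)\in[0,1]^N$ of (\ref{tau}). Let $q$ be the smallest prime above $\max\{8M\sqrt{DT_0},\,ND\}$. Assign to device $i$ a Vandermonde matrix $\mathbf{U}_i$ over $\mathbb{F}_q$ with $D$ rows and $\lceil x_iD\rceil$ columns, using distinct evaluation points for all columns of all devices. The holders of subset $k$ have at least $D$ columns in total. Hence there are matrices $\mathbf{V}_{ik}$ with
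\begin{equation}
\label{inverse}
\sum_{i:\,k\in\mathcal{S}_i}\mathbf{U}_i\mathbf{V}_{ik}=\mathbf{I}_D\qquad\text{for all }k.
\end{equation}

Let $\delta_0=\varepsilon/(2M\sqrt D)$ and $\bt^0=\mathbf 0$. Iteration $t$ consists of the following steps.
\begin{enumerate}
\item Each holder of subset $k$ rounds $\nabla f_k(\bt^t)/\delta_0$ to the nearest integer vector $\mathbf{q}_k$, with a common rule for ties.
\item Device $i$ sends $\mathbf{m}_i=\sum_{k\in\mathcal{S}_i}\mathbf{V}_{ik}\mathbf{q}_k \bmod q$. In the round model, it sends the next $B$ bits of $\mathbf{m}_i$ whenever it is not straggling, until all messages are complete.
\item The server computes $\sum_i\mathbf{U}_i\mathbf{m}_i$, which equals $\sum_k\mathbf{q}_k$ modulo $q$ by (\ref{inverse}). It takes the representative with entries in $(-q/2,q/2)$ and multiplies it by $\delta_0$ to obtain $\mathbf{g}^t$.
\item If $\|\mathbf{g}^t\|\le3\varepsilon/4$, the server outputs $\bt^t$. Otherwise it sets $\bt^{t+1}=\bt^t-\mathbf{g}^t/L$.
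\end{enumerate}

\section{Complexity Analysis}
\label{analysis}
We work under the three assumptions on the losses used in \cite{coco}.
\begin{assumption}
\label{a1}
$F$ is $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
\label{a2}
$\|\nabla f_k(\bt)-\frac1M\nabla F(\bt)\|\le\beta$ for all $k$ and $\bt$.
\end{assumption}
\begin{assumption}
\label{a3}
$F(\mathbf 0)-\inf F\le\Delta$.
\end{assumption}
A protocol is \emph{correct} if $\|\nabla F(\hat\bt)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying these assumptions.

\begin{proposition}
\label{upper}
Let Assumptions~\ref{a1} and~\ref{a3} hold with $T_0\ge2$, and put $\Lambda=\log(MNDT_0)$. COVER always outputs an $\varepsilon$-stationary point.
\begin{enumerate}
\item If $D\ge N$ and $(x_i)$ is optimal in (\ref{tau}), it uses $O(\tau DT_0\Lambda)$ bits.
\item If the allocation is $d$-balanced, $x_i=1/d$ and $B\le D/d$, it uses $O\big(DT_0\Lambda/((1-p)dB)\big)$ rounds in expectation.
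\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app-upper}.
\end{proof}

The lower bound rests on two lemmas. The first embeds a discrete problem in smooth losses, and it needs some notation. By Hoeffding's inequality and a union bound, for every $n\ge1$ there are $2^n$ vectors in $\{\pm1\}^{300n}/\sqrt{300n}$ whose pairwise inner products are at most $1/10$ in absolute value. We call such a family a \emph{codebook}.

Fix integers $\kappa\ge2$, $T\ge2$ and $b\ge m\ge1$, and put $A=2000\kappa2^\kappa$. Let $\mathbb{F}$ be the field with $2^b$ elements, and index a codebook by $\mathbb{F}$. For $a=(a_1,\dots,a_\kappa)\in\mathbb{F}^\kappa$, let $\bv(a)\in\mathbb{R}^{300\kappa b}$ be the concatenation of the codewords of $a_1,\dots,a_\kappa$. Let $h(a)\in\mathbb{F}_2^m$ be the image of the product $a_1\cdots a_\kappa$ under a fixed $\mathbb{F}_2$-linear surjection $\mathbb{F}\to\mathbb{F}_2^m$. A \emph{configuration} specifies, for each $j=1,\dots,T$:
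\begin{itemize}
\item \emph{sets} $\mathcal{X}_1^j,\dots,\mathcal{X}_\kappa^j\subseteq\mathbb{F}_2^m$ with exactly one common element $u_j$;
\item a \emph{key} $a^j\in\mathbb{F}^\kappa$, and \emph{shares} $\bw_1^j,\dots,\bw_M^j$ with $\sum_k\bw_k^j=\bv(a^j)$ and $\|\bw_k^j\|\le A\sqrt\kappa$;
\item a \emph{shift} $s_j\in\mathbb{F}_2^m$.
\end{itemize}
The configuration is \emph{consistent} if $s_j=u_j+h(a^j)$ for all $j$. In that case $u_j$ can be found in two ways: by intersecting the sets or by evaluating $h$ on the key.

\begin{lemma}
\label{embed}
Fix subset indices $k_1^0,\dots,k_\kappa^0$. There are a constant $C_1\ge1$, depending only on $\kappa$, and a map $\mathrm{Dec}:\mathbb{R}^{300(T^2m+\kappa b)}\to(\mathbb{F}_2^m)^T$ with the following property. Every configuration defines functions $\phi_1,\dots,\phi_M$ on this space, with sum $\Phi$, such that:
\begin{enumerate}
\item $\phi_k$ depends only on the shifts, the shares $(\bw_k^j)_j$, and the sets $(\mathcal{X}_l^j)_j$ for those $l$ with $k_l^0=k$;
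\item $\Phi$ and all $\phi_k$ are $C_1$-smooth, $\|\nabla\phi_k-\nabla\Phi/M\|\le C_1$ everywhere, and $\Phi(\mathbf0)-\inf\Phi\le C_1T$;
\item if the configuration is consistent and $\|\nabla\Phi(\mathbf{x})\|\le1/(C_1\sqrt{\log T})$, then $\mathrm{Dec}(\mathbf{x})=(u_1,\dots,u_T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app-embed}.
\end{proof}

The second lemma shows that intersecting the sets can be made infeasible. In a $\kappa$-player NOF protocol, player $l$ sees every input except the $l$-th. All bits are written on a common board, and the output is determined by the board and the public coins.

\begin{lemma}
\label{search}
There is a constant $C_2$, depending only on $\kappa$, such that the following holds for $R_0\ge1$, $0<\delta<1$ and $m\ge4\log(R_0/\delta)+C_2$. There is a distribution $\mathcal{P}$ on $\kappa$-tuples of subsets of $\mathbb{F}_2^m$ with exactly one common element, under which every NOF protocol with at most $R_0$ bits outputs that element with probability at most $\delta$.
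\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app-search}.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}[Bit complexity with replicated data]
\label{main}
For every integer $\kappa\ge2$ there is a constant $C_\kappa$ with the following property. Consider any allocation with $\tau^\kappa\ge2N$, and suppose that
\begin{equation}
\label{regime}
T_0\ge C_\kappa,\qquad \beta\ge C_\kappa\,\varepsilon\sqrt{\log T_0},\qquad D\ge C_\kappa\,T_0^2\,(T_0+\log N).
\end{equation}
Then, for every correct protocol, there is an instance satisfying Assumptions~\ref{a1}--\ref{a3} on which the expected number of bits is at least
\begin{equation}
\frac{1}{C_\kappa}\cdot\frac{\tau\,D\,T_0}{\log T_0}.
\end{equation}
In this instance every $f_k$ is itself $L$-smooth.
\end{theorem}

\begin{corollary}[Rounds with stragglers]
\label{rounds}
Fix $\zeta\in(0,1)$ and put $\kappa=\lceil2/\zeta\rceil$. Consider a $d$-balanced allocation with $d\le N^{1-\zeta}/2$. Suppose that (\ref{regime}) holds and $B\le D/d$. Then the smallest worst-case expected number of rounds of a correct method lies between
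\begin{equation}
\Omega\!\left(\frac{DT_0}{(1-p)\,dB\,\log T_0}\right)\quad\text{and}\quad O\!\left(\frac{DT_0\log(MNDT_0)}{(1-p)\,dB}\right),
\end{equation}
where the constant in the lower bound depends only on $\zeta$.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app-main}.
\end{proof}

Within the regime (\ref{regime}), these results have several consequences.
\begin{itemize}
\item Under the conditions of Corollary~\ref{rounds}, replication, reliability and bandwidth enter only through the product $(1-p)dB$, up to logarithmic factors. Replicating the data $d$ times is worth a factor of $d$ in bandwidth. Pairwise balance, and the nonlinear computations that it permits, add at most logarithmic savings.
\item Where the bounds match, no biased or unbiased compressor, with or without error feedback, improves on COVER by more than logarithmic factors in the worst case. This is compatible with the gains observed on particular tasks in \cite{coco}.
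\item There is a jump at $\tau=1$. A device that stores everything can run gradient descent to accuracy $\varepsilon/2$, which moves at most $4\Delta/\varepsilon$. It can then describe the result to precision $\varepsilon/(2L)$ with $O(D\log T_0)$ bits. In contrast, any fixed allocation with $\tau>1$ satisfies $\tau^\kappa\ge2N$ for some $\kappa$. It therefore needs $\Omega(DT_0/\log T_0)$ bits, even if each device lacks only one subset.
\item Some lower bound on $\beta$ is necessary, because for $\beta=0$ any one subset determines $\nabla F$. For fixed $\beta>0$, $L$ and $\Delta$, the first two conditions in (\ref{regime}) hold for all sufficiently small $\varepsilon$.
\end{itemize}

\section{Conclusions}
\label{conclusions}
We determined, up to logarithmic factors, the uplink cost of smooth nonconvex DL with replicated data, when $\tau$ is at least a fixed power of $N$, $D\ge N$, and (\ref{regime}) holds. The cost is that of collecting one gradient from a fractional cover of the data at every step of gradient descent. Three cases remain open. Our constants deteriorate exponentially with $\kappa$, so the bounds do not match when $d$ is proportional to a growing $N$. We do not treat low dimension or $\beta\ll\varepsilon$. We also do not determine the dependence on the allocation under the stronger assumption that each $f_k$ is $(L/M)$-smooth.

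\begin{thebibliography}{99}
\bibitem{alistarh} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovi\'c, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{bitar} R. Bitar, M. Wootters, and S. El Rouayheb, ``Stochastic gradient coding for straggler mitigation in distributed learning,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{ye} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018.
\bibitem{jahani} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
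\bibitem{munim} S. Munim and A. Ramamoorthy, ``Communication-efficient approximate gradient coding,'' arXiv:2603.22514, 2026.
\bibitem{onebit} C. Li and M. Skoglund, ``Distributed learning based on 1-bit gradient coding in the presence of stragglers,'' \emph{IEEE Trans. Commun.}, 2024.
\bibitem{coco} C. Li, M. Xiao, and M. Skoglund, ``Biased compression in gradient coding for distributed learning,'' arXiv:2603.16353, 2026.
\bibitem{bns} L. Babai, N. Nisan, and M. Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, 1992.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{tyurin} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836, 2025.
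\bibitem{tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{korhonen} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{sherstov} A. A. Sherstov, ``Communication lower bounds using directional derivatives,'' \emph{J. ACM}, 2014.
\bibitem{aaronson} S. Aaronson, S. Ben-David, and R. Kothari, ``Separations in query complexity using cheat sheets,'' in \emph{Proc. STOC}, 2016.
\bibitem{anshu} A. Anshu \emph{et al.}, ``Separations in communication complexity using cheat sheets and information complexity,'' in \emph{Proc. FOCS}, 2016.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{babichenko} Y. Babichenko and A. Rubinstein, ``Communication complexity of Nash equilibrium in potential games,'' in \emph{Proc. FOCS}, 2020.
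\bibitem{phillips} J. M. Phillips, E. Verbin, and Q. Zhang, ``Lower bounds for number-in-hand multiparty communication complexity, made easy,'' in \emph{Proc. SODA}, 2012.
\bibitem{vv} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.}, 1986.
\bibitem{raz} R. Raz, ``The BNS-Chung criterion for multi-party communication complexity,'' \emph{Comput. Complexity}, 2000.
\bibitem{bhk} L. Babai, T. P. Hayes, and P. G. Kimmel, ``The cost of the missing bit: Communication complexity with help,'' \emph{Combinatorica}, 2001.
\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{upper}}
\label{app-upper}
Suppose inductively that $F(\bt^t)\le F(\mathbf0)$. Smoothness gives $\|\nabla F(\bt^t)\|\le\sqrt{2L\Delta}$. The rounding error satisfies
\[
\Big\|\delta_0\sum_k\mathbf{q}_k-\nabla F(\bt^t)\Big\|\le M\delta_0\sqrt D/2=\varepsilon/4.
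\]
The entries of $\sum_k\mathbf{q}_k$ are therefore at most $4M\sqrt{DT_0}<q/2$ in absolute value, so the server recovers this sum exactly.

If the server stops, then $\|\nabla F(\bt^t)\|\le\varepsilon$. Otherwise $\|\nabla F(\bt^t)\|>\varepsilon/2$, and
\[
F(\bt^t)-F(\bt^{t+1})\ge\frac{\|\nabla F(\bt^t)\|^2-\|\mathbf{g}^t-\nabla F(\bt^t)\|^2}{2L}\ge\frac{3\varepsilon^2}{32L}.
\]
This continues the induction and bounds the number of iterations by $12T_0$. With an optimal cover, each iteration uses at most $\tau D+N\le2\tau D$ symbols of $O(\Lambda)$ bits, which proves the first claim.

For the second claim, each device needs $n=O(D\Lambda/(dB))$ non-straggling rounds per iteration. If $(1-p)t\ge2n$, the Chernoff bound shows that some device is unfinished after $t$ rounds with probability at most $Ne^{-(1-p)t/8}$. An iteration thus takes $O((n+\log N)/(1-p))$ rounds in expectation. Finally, $\log N\le D\Lambda/(dB)$.

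\section{Proof of Lemma~\ref{embed}}
\label{app-embed}
\subsection{Construction}
Write $\mathbf{x}=(\bz_1,\dots,\bz_T,\by)$, with blocks $\bz_j\in\mathbb{R}^{300Tm}$ and a register $\by\in\mathbb{R}^{300\kappa b}$. The \emph{labels} of block $j$ are the strings $\sigma\in(\mathbb{F}_2^m)^j$. Give them distinct codewords $\bc_\sigma$ from a codebook, and define
\[
\alpha_\sigma(\bz)=\big(\langle\bz,\bc_\sigma\rangle-\tfrac45\|\bz\|\big)_+ .
\]
The cones $\{\alpha_\sigma>0\}$ have half-angle below $37^\circ$, while the codewords are more than $84^\circ$ apart. So the cones of one block are disjoint.

Put $\alpha_j=\sum_\sigma\alpha_\sigma(\bz_j)$. If $\alpha_j>0$, block $j$ \emph{carries} the label $\sigma$ of its cone. We then write $\hat\bz_j=\bz_j/\|\bz_j\|$ and $\bn_j=\nabla\alpha_\sigma(\bz_j)=\bc_\sigma-\frac45\hat\bz_j$. We have
\begin{equation}
\label{normal}
\|\bn_j\|^2=\tfrac{41}{25}-\tfrac85\langle\hat\bz_j,\bc_\sigma\rangle\in\big[\tfrac1{25},\tfrac9{25}\big],\qquad \langle\bn_j,\bc_\sigma\rangle\ge\tfrac35\|\bn_j\|.
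\end{equation}
The second fact holds because $\bn_j$ is within distance $4/5$ of the unit vector $\bc_\sigma$. If $\alpha_j=0$, set $\bn_j=\mathbf0$. Let $\mathrm{Dec}(\mathbf{x})$ be the label carried by block $T$, or a fixed string if there is none.

Index $l$ \emph{rejects} a label $\sigma$ of block $j$ if $\sigma_i\notin\mathcal{X}_l^i$ for some $i\le j$. The \emph{true} label $(u_1,\dots,u_j)$ is rejected by no index. Every other label is \emph{false} and is rejected by at least one index.

Let $\Gamma\ge1$ be a constant. For $r=0,\dots,T$, let $\ba_{>r}$ be $(\alpha_1,\dots,\alpha_T)$ with its first $r$ entries set to zero. Define
\begin{gather*}
Q_r=\sqrt{1+\|\ba_{>r}\|^2},\qquad H=-\ln\sum_{r=0}^Te^{-\Gamma r-Q_r},\qquad \pi_r=e^{H-\Gamma r-Q_r},\\
V_l=\Big(1+\sum_{j}\ \sum_{\sigma\text{ rejected by }l}\alpha_\sigma(\bz_j)^2\Big)^{1/2},\qquad
J=\sum_j\psi\Big(\|\bz_j\|-10\sqrt{1+\alpha_j^2}\Big),
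\end{gather*}
where $\psi(t)=\sqrt{1+t_+^2}-1$. The weights $\pi_r$ sum to one and select the current step. The term $H$ rewards progress, $V_l$ penalizes rejected labels, and $J$ confines blocks that are not well inside a cone.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\rho$ be a smooth radial $1$-Lipschitz map that is the identity for $\|\by\|\le\sqrt\kappa+1$ and has constant norm for $\|\by\|\ge\sqrt\kappa+2$. Define
\begin{align*}
Y&=\tfrac12\|\by\|^2-\sum_{r=0}^{T-1}\pi_r\langle\rho(\by),\bv(a^{r+1})\rangle,\\
P&=\sum_{r=0}^{T-1}\pi_r\sum_{\sigma\in(\mathbb{F}_2^m)^r}\ \sum_{a\in\mathbb{F}^\kappa}\chi\big(\alpha_\sigma(\bz_r)\big)\,\chi\big(1-2\|\by-\bv(a)\|\big)\arctan\big\langle\bz_{r+1},\bc_{(\sigma,\,s_{r+1}+h(a))}\big\rangle,
\end{align*}
where $\chi(\alpha_\sigma(\bz_0))$ is read as $1$. The term $Y$ loads the current key into the register. The term $P$ reads the register and pushes the next block toward the extended label. Distinct vectors $\bv(a)$ are more than distance $1$ apart, so for each $r$ the summands of $P$ have disjoint supports. Since $P$ sums over all possible keys, it depends on the configuration only through the shifts.

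For constants $\gamma,\eta_0\in(0,1)$ and $\eta=\eta_0/\sqrt{\log T}$, set
\[
\phi_k=\frac1M\Big(-H+J+\frac\eta2\|\by\|^2-\gamma\eta P\Big)+10\sum_{l:\,k_l^0=k}V_l-\eta\sum_{r=0}^{T-1}\pi_r\langle\rho(\by),\bw_k^{r+1}\rangle .
\]
Property 1 is immediate, and
\begin{equation}
\Phi=-H+10\sum_{l=1}^\kappa V_l+J+\eta Y-\gamma\eta P.
\end{equation}
Below, $C$ denotes constants that depend only on $\kappa$, and not on $\gamma$, $\Gamma$ or $\eta_0$. We choose $\gamma$ small, then $\Gamma$ large, then $\eta_0$ small, each depending only on $\kappa$.

\subsection{Regularity}
Inside its cone, $\alpha_\sigma\le\|\bz\|/5$ and $\|\nabla^2\alpha_\sigma\|\le4/(5\|\bz\|)$. Also $\nabla(\alpha_\sigma^2)$ vanishes on the boundary. Let $E$ be the sum of $\alpha_\sigma(\bz_j)^2$ over any collection of pairs $(j,\sigma)$. By disjointness and (\ref{normal}), $E$ is $2$-smooth and $\|\nabla E\|\le\frac65\sqrt E$. Hence each $Q_r$, $V_l$ and $\sqrt{1+\alpha_j^2}$ is $1$-Lipschitz and $C$-smooth.

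Next,
\begin{equation}
\label{softmin}
\nabla H=\sum_r\pi_r\nabla Q_r,\qquad \nabla\pi_r=\pi_r(\nabla H-\nabla Q_r).
\end{equation}
So $H$ is $C$-smooth, $\|\nabla\pi_r\|\le2\pi_r$, and $\|\nabla^2\pi_r\|\le C\pi_r$ almost everywhere. Consequently, if functions $G_r$ are bounded by $C$, $C$-Lipschitz and $C$-smooth, then so is $\sum_r\pi_rG_r$, with a larger $C$. This applies to $P$ and to the sums involving $\rho$.

The function $J$ is separable over the blocks, and its $j$-th term vanishes for $\|\bz_j\|\le10$. Since $\psi$ is $1$-Lipschitz and $1$-smooth, $J$ is $C$-smooth.

It follows that $\Phi$ and all $\phi_k$ are $C$-smooth. The part of $\phi_k$ that varies with $k$ is $C$-Lipschitz, which gives the heterogeneity bound. Finally, $H(\mathbf0)\ge0$, $H\le\Gamma T+1$, $V_l\ge V_l(\mathbf0)$, $J\ge J(\mathbf0)$, $Y\ge-C$ and $|P|\le2$. Thus $\Phi(\mathbf0)-\inf\Phi\le\Gamma T+C$, and property 2 follows.

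\subsection{Approximate stationary points}
Let the configuration be consistent, and suppose that $\|\nabla\Phi(\mathbf{x})\|\le\gamma\eta/1000$. We show that block $T$ carries its true label. This gives property 3 for $C_1\ge1000/(\gamma\eta_0)$.

\emph{Step 1: the confinement term is small.} Let $g_j=\psi'\big(\|\bz_j\|-10\sqrt{1+\alpha_j^2}\big)\ge0$ and $\mathbf{g}=(g_j)_j$. If $g_j>0$, let $\mathbf{e}_j$ be the component of $\bz_j/\|\bz_j\|$ orthogonal to $\bn_j$. If such a block carries a label $\sigma$, then $\alpha_j<\|\bz_j\|/10$, so
\begin{equation}
\label{offaxis}
\langle\hat\bz_j,\bc_\sigma\rangle<0.9,\qquad 0<\langle\hat\bz_j,\bn_j\rangle<0.1,\qquad\|\bn_j\|^2>0.2 .
\end{equation}
Thus $0.95\le\|\mathbf{e}_j\|^2\le1$ whenever $g_j>0$.

Along the direction $(g_j\mathbf{e}_j)_j$, the derivatives of $H$ and $V_l$ vanish, and that of $J$ is at least $0.95\|\mathbf{g}\|^2$. The $\bz$-gradient of $\eta Y-\gamma\eta P$ has norm at most $C\eta$. Hence $\|\mathbf{g}\|\le C\eta$, and $\|\nabla J\|\le7\|\mathbf{g}\|\le C\eta$. For small $\eta_0$, we conclude that
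\begin{equation}
\label{step1}
\|\bz_j\|\le10\sqrt{1+\alpha_j^2}+1\quad\text{for all }j,\qquad \Big\|\nabla\Big(-H+10\sum_lV_l\Big)\Big\|\le C\eta .
\end{equation}

\emph{Step 2: false labels have small amplitude.} Put $\mu_j=\sum_{r<j}\pi_r/Q_r\le1$. Let $\nu_j$ be the sum of $1/V_l$ over the indices that reject the label of block $j$, with $\nu_j=0$ if there is no label. The $\bz_j$-gradient of $-H+10\sum_lV_l$ is $(10\nu_j-\mu_j)\alpha_j\bn_j$. By (\ref{normal}) and (\ref{step1}),
\begin{equation}
\label{balance}
\big\|\big((10\nu_j-\mu_j)\alpha_j\big)_j\big\|\le C\eta\le1 .
\end{equation}
The vector $(\mu_j\alpha_j)_j=\sum_r\pi_r\ba_{>r}/Q_r$ has norm at most $1$.

Let $\alpha_{\rm f}^2$ be the sum of $\alpha_j^2$ over the blocks with false labels. Each such block has $\nu_j\ge1/\sqrt{1+\alpha_{\rm f}^2}$. So (\ref{balance}) gives $10\alpha_{\rm f}/\sqrt{1+\alpha_{\rm f}^2}\le2$, and hence $\alpha_{\rm f}<1/4$. It follows that $10\nu_j-\mu_j\ge8$ on blocks with false labels. On all other blocks $\nu_j=0$. In both cases $|10\nu_j-\mu_j|\ge\mu_j$, and therefore
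\begin{equation}
\label{step2}
\Big\|\sum_r\pi_r\,\ba_{>r}/Q_r\Big\|\le C\eta .
\end{equation}

\emph{Step 3: one step is selected.} Let $r^*$ be the smallest $r$ with $\|\ba_{>r}\|\le1$. We bound the weights of the other indices in three groups.

For $r>r^*$, comparison with $\pi_{r^*}$ gives $\pi_r\le e^{1-\Gamma(r-r^*)}$. These weights sum to at most $2e^{1-\Gamma}$. For $Q_r>3\Gamma T$, comparison with $\pi_T$ gives $\pi_r\le e^{1-2\Gamma T}$. These weights sum to at most $e^{1-\Gamma}$.

The remaining indices $r<r^*$ satisfy $1<\|\ba_{>r}\|\le3\Gamma T$. Split them into $n_0=\lceil\log(3\Gamma T)\rceil$ classes according to the dyadic range of $\|\ba_{>r}\|$. For $r\le r'$ in one class,
\[
\frac{\langle\ba_{>r},\ba_{>r'}\rangle}{Q_rQ_{r'}}\ge\frac{\|\ba_{>r'}\|^2}{2\|\ba_{>r}\|\,\|\ba_{>r'}\|}\ge\frac14 .
\]
All other inner products are nonnegative. If these indices have total weight $\bar\pi$, the Cauchy--Schwarz inequality shows that the squared norm in (\ref{step2}) is at least $\bar\pi^2/(4n_0)$.

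Combining the three groups, for large $\Gamma$ and then small $\eta_0$,
\begin{equation}
\label{step3}
1-\pi_{r^*}\le3e^{1-\Gamma}+C\eta\sqrt{n_0}\le\frac1{20\sqrt\kappa}.
\end{equation}
The vectors in (\ref{step2}) are nonnegative, so (\ref{step2}) also gives $\|\ba_{>r^*}\|\le C\eta\le1/5$. If $r^*\ge1$, minimality then gives $\alpha_{r^*}\ge1/2$. Since $\alpha_{\rm f}<1/4$, block $r^*$ carries its true label. It remains to rule out $r^*<T$. Suppose that $r^*<T$, and put $j=r^*+1$.

\emph{Step 4: the register holds the current key.} Let $\bar\bv=\sum_{r<T}\pi_r\bv(a^{r+1})$, so that $\|\bar\bv\|\le\sqrt\kappa$. We have
\[
\nabla_{\by}\Phi=\eta\big(\by-\mathrm{D}\rho(\by)^{\top}\bar\bv-\gamma\nabla_{\by}P\big).
\]
For small $\gamma$, this gives $\|\by-\mathrm{D}\rho(\by)^\top\bar\bv\|\le1/10$. Then $\|\by\|<\sqrt\kappa+1$, so $\mathrm{D}\rho(\by)$ is the identity. By (\ref{step3}), $\|\by-\bv(a^j)\|\le1/5$.

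By consistency, the term $r=r^*$ of $P$ therefore equals $\pi_{r^*}\arctan\langle\bz_j,\bc\rangle$, where $\bc=\bc_{(u_1,\dots,u_j)}$.

\emph{Step 5: the push cannot be cancelled.} Since $\alpha_j\le1/5$, the term $r=j$ of $P$, if present, vanishes near $\mathbf{x}$. Also $\|\bz_j\|\le12$ by (\ref{step1}). By (\ref{softmin}), each $\nabla_{\bz_j}\pi_r$ is a multiple of $\alpha_j\bn_j$, and the absolute values of the multipliers sum to at most $2\mu_j$. Hence
\begin{equation}
\label{force}
\nabla_{\bz_j}\Phi=-\omega\bc+g_j\hat\bz_j+\lambda\alpha_j\bn_j,
\end{equation}
where the middle term is zero if $g_j=0$, and
\[
\omega=\frac{\gamma\eta\,\pi_{r^*}}{1+\langle\bz_j,\bc\rangle^2}\ge\frac{\gamma\eta}{200},\qquad
\Big|\lambda-\Big(10\nu_j-\mu_j-\frac{10g_j}{\sqrt{1+\alpha_j^2}}\Big)\Big|\le C\eta\mu_j .
\]
There are three cases.
\begin{itemize}
\item Block $j$ carries no label. Then $\alpha_j=0$ and $\langle\bz_j,\bc\rangle\le\frac45\|\bz_j\|$. Every nonnegative multiple of $\bz_j$ is at distance at least $3/5$ from $\bc$, so (\ref{force}) has norm at least $3\omega/5$.
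\item Block $j$ carries its true label. Then $\nu_j=0$ and $\lambda\le0$. If $g_j=0$, the inner product of (\ref{force}) with $\bc$ is at most $-\omega$, by (\ref{normal}). If $g_j>0$, its component orthogonal to $\hat\bz_j$ has norm at least $(\omega+|\lambda|\alpha_j)\sqrt{0.19}$, by (\ref{offaxis}).
\item Block $j$ carries a false label with codeword $\bc'$. Then $\lambda\ge8-C\eta>0$. Put $\mathbf{e}=\bc-2\bc'$, so that $\|\mathbf{e}\|\le3$. We have $\langle\mathbf{e},\bc\rangle\ge4/5$ and $\langle\mathbf{e},\hat\bz_j\rangle\le1-8/5<0$. By (\ref{normal}), $\langle\mathbf{e},\bn_j\rangle\le(1-6/5)\|\bn_j\|<0$. So (\ref{force}) has norm at least $4\omega/15$.
\end{itemize}
In every case $\|\nabla\Phi(\mathbf{x})\|\ge\omega/4\ge\gamma\eta/800$, a contradiction. Thus $r^*=T$, and block $T$ carries its true label.

\section{Proof of Lemma~\ref{search}}
\label{app-search}
We use Sherstov's theorem \cite{sherstov}: a randomized $\kappa$-player NOF protocol that decides, with error at most $1/3$, whether $\kappa$ subsets of an $n$-element set have a common element must use $\Omega(\sqrt n/(2^\kappa\kappa))$ bits.

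Suppose that no distribution $\mathcal{P}$ as claimed exists. There are finitely many inputs and finitely many deterministic protocols with at most $R_0$ bits. By the minimax theorem, some public-coin protocol with at most $R_0$ bits then finds the common element with probability at least $\delta$ on every uniquely intersecting input.

We turn it into a protocol for disjointness by isolation \cite{vv}. Using public coins, choose $i$ uniformly from $\{1,\dots,m+1\}$, and keep each element of $\mathbb{F}_2^m$ independently with probability $2^{-i}$. If the intersection has size $t\ge1$, some $i$ satisfies $1/4<t2^{-i}\le1/2$. For this $i$, exactly one common element survives with probability at least $1/8$. Run the search protocol on the restricted sets. Its answer can be checked with two bits, because any two players together see all the sets.

Repeating this $\lceil16(m+1)/\delta\rceil$ times decides disjointness with error at most $e^{-2}$. The cost is at most $102\,mR_0/\delta\le102\,m2^{m/4}$. For $m\ge C_2$, this contradicts Sherstov's theorem with $n=2^m$.

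\section{Proof of Theorem~\ref{main} and Corollary~\ref{rounds}}
\label{app-main}
\subsection{Parameters and scaling}
Set
\begin{gather*}
T=\Big\lfloor\frac{T_0}{C_1^4\log T_0}\Big\rfloor,\qquad b=\Big\lfloor\frac{D}{600\kappa}\Big\rfloor,\qquad R_0=12NDT,\\
\delta=2^{-T-2},\qquad m=\lceil4\log(R_0/\delta)+C_2\rceil .
\end{gather*}
Then $m\le C(T+\log N+\log D)$, with $C$ depending only on $\kappa$. Condition (\ref{regime}) gives $T^2(T+\log N)\le D/C_\kappa$ and $T^2\log D\le(D/C_\kappa)^{2/3}\log D$. For large $C_\kappa$, we therefore have
\begin{equation}
\label{room}
T\ge2,\qquad300(T^2m+\kappa b)\le D,\qquad m+\log\kappa+2\le b/2^{\kappa+2}.
\end{equation}

By linear programming duality applied to (\ref{tau}), there is a probability distribution on the subsets that gives every $\mathcal{S}_i$ mass at most $1/\tau$. Draw $K=(k_1,\dots,k_\kappa)$ with independent entries from it. Call $K$ \emph{separated} if no device stores all of its entries. Then
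\begin{equation}
\label{separated}
\Pr(K\text{ is separated})\ge1-N\tau^{-\kappa}\ge1/2 .
\end{equation}
Fix one separated tuple $(k_1^0,\dots,k_\kappa^0)$ for use in Lemma~\ref{embed}.

Given a configuration, put $G=C_1\varepsilon\sqrt{\log T_0}$ and define, ignoring unused coordinates,
\[
f_k(\bt)=\frac{C_1G^2}{L}\,\phi_k\Big(\frac{L\bt}{C_1G}\Big).
\]
Then $F$ and all $f_k$ are $L$-smooth. The heterogeneity is at most $C_1G\le\beta$, and the gap is at most $C_1^2G^2T/L\le\Delta$. So every configuration, consistent or not, gives an admissible instance.

For a consistent configuration, $\|\nabla F(\hat\bt)\|\le\varepsilon$ implies
\[
\mathrm{Dec}\big(L\hat\bt/(C_1G)\big)=(u_1,\dots,u_T).
\]
For any configuration, we call this equality \emph{success}.

\subsection{The input distribution}
Independently for each $j$, draw the sets from the distribution $\mathcal{P}$ of Lemma~\ref{search}, and draw the key $a^j$ uniformly. Each entry of $\sqrt{300b}\,\bv(a^j)$ is a sign $v$. Independently for each entry, choose a uniformly random vector in $\{-A,\dots,A\}^M$ with sum $v$. After division by $\sqrt{300b}$, its components are the corresponding entries of the shares $\bw_1^j,\dots,\bw_M^j$.

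For $I\subseteq\{1,\dots,T\}$, let $\mathcal{D}_I$ be the resulting distribution when $s_j$ is uniform and independent for $j\in I$, and $s_j=u_j+h(a^j)$ for $j\notin I$. The hard distribution is $\mathcal{D}_\emptyset$.

We record how little $M-1$ shares reveal about one sign. Let $n(t)$ count the vectors in $\{-A,\dots,A\}^{M-1}$ with sum $t$. This sequence is symmetric and unimodal, being a convolution of such sequences. For either sign, the number of admissible vectors in $\{-A,\dots,A\}^M$ is
\[
Z=\sum_{t=1-A}^{A+1}n(t)\ge2A\,n(A).
\]
If one fixed component is deleted, the remaining vector $\mathbf{o}$, with sum $t$, satisfies
\begin{equation}
\label{leak}
\Pr(\mathbf{o}\mid v)=\xi(\mathbf{o})\,\mathbf{1}\{|v-t|\le A\},\qquad \xi(\mathbf{o})\triangleq\frac{\mathbf{1}\{|t|\le A+1\}}{Z}.
\end{equation}
The measure $\xi$ does not depend on $v$. Its total mass is $1+(n(A)+n(A+1))/Z\le1+1/A$.

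\subsection{Charging a small group of devices}
Consider a correct protocol whose expected cost under $\mathcal{D}_\emptyset$ is $R$. If $R>\tau DT$, we are done. So assume $R\le\tau DT\le R_0/12$.

For a tuple $K$, call a bit \emph{charged} if its sender stores at least one entry of $K$. A given device does so with probability at most $\kappa/\tau$, and $\mathcal{D}_\emptyset$ does not depend on $K$. By (\ref{separated}), some separated $K=(k_1,\dots,k_\kappa)$ has at most $2\kappa R/\tau$ charged bits in expectation. Fix this $K$.

Abort the protocol before it exceeds $R_0$ bits in total or $R_1\triangleq24\kappa R/\tau$ charged bits. An abort counts as failure. Let $X$ be the indicator of success of this truncated protocol, and let $p_I$ be its expectation under $\mathcal{D}_I$. Markov's inequality gives
\begin{equation}
\label{full}
p_\emptyset\ge\tfrac23-\tfrac1{12}-\tfrac1{12}=\tfrac12 .
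\end{equation}

\subsection{Every step is needed}
We claim that $p_I\le\delta$ for all $I\ne\emptyset$. Choose $j\in I$, and give the sets $\mathcal{X}_1^j,\dots,\mathcal{X}_\kappa^j$ to $\kappa$ NOF players. Under $\mathcal{D}_I$, the rest of the configuration is independent of these sets, so it can be sampled with public coins.

Every device lacks some subset $k_l^0$. By property 1 of Lemma~\ref{embed}, player $l$ can simulate that device. The simulation uses at most $R_0$ bits and reveals $u_j$ upon success. The claim follows from Lemma~\ref{search}.

Now let $\E_0$ denote expectation when all shifts are uniform and independent, and put
\[
\varphi_j=\sum_{t\in\mathbb{F}_2^m\setminus\{0\}}(-1)^{t\cdot(s_j+u_j+h(a^j))}.
\]
Since $1+\varphi_j=2^m\,\mathbf{1}\{s_j=u_j+h(a^j)\}$, we have $p_I=\E_0\big[X\prod_{j\notin I}(1+\varphi_j)\big]$. Inclusion--exclusion, the claim and (\ref{full}) yield
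\begin{equation}
\label{top}
\E_0\Big[X\prod_{j=1}^T\varphi_j\Big]=\sum_{I}(-1)^{|I|}p_I\ge\frac12-2^T\delta=\frac14 .
\end{equation}
Thus success correlates with a function that involves all $T$ keys at once.

\subsection{This correlation requires many bits}
Write $\mathbf{a}=(\mathbf{a}_1,\dots,\mathbf{a}_\kappa)$, where $\mathbf{a}_l=(a_l^1,\dots,a_l^T)$. A \emph{cylinder intersection} is a set whose indicator is a product of $\kappa$ Boolean functions, the $l$-th of which does not depend on $\mathbf{a}_l$. We use the standard Cauchy--Schwarz bound \cite{bns,raz}. For any cylinder intersection $\mathcal{C}$ and any $\pm1$-valued function $\Psi$,
\begin{equation}
\label{box}
\big|\E[\Psi(\mathbf{a})\mathbf{1}_{\mathcal{C}}(\mathbf{a})]\big|^{2^\kappa}\le\E\prod_{e\in\{0,1\}^\kappa}\Psi\big(\mathbf{a}_1^{(e_1)},\dots,\mathbf{a}_\kappa^{(e_\kappa)}\big),
\end{equation}
where $\mathbf{a}$, $\mathbf{a}^{(0)}$ and $\mathbf{a}^{(1)}$ are independent and uniform.

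Take $\Psi(\mathbf{a})=(-1)^{\sum_jt_j\cdot h(a^j)}$, with every $t_j\ne0$. The calculation for field products is classical (cf.~\cite{bhk}). The exponent is $\mathbb{F}_2$-linear in each $\mathbf{a}_l$, so the right side of (\ref{box}) is $\E\Psi(\mathbf{a}^{(0)}+\mathbf{a}^{(1)})=\E\Psi(\mathbf{a})$. Averaging over $\mathbf{a}_\kappa$ shows that this equals $\prod_j\Pr(a_1^j\cdots a_{\kappa-1}^j=0)$. Hence
\begin{equation}
\label{disc}
\big|\E[\Psi\,\mathbf{1}_{\mathcal{C}}]\big|\le(\kappa2^{-b})^{T/2^\kappa}.
\end{equation}

Each share consists of $\kappa$ parts, one for each codeword in $\bv(a^j)$. Let $\Omega$ list all entries of all shares, except the $l$-th part of $\bw_{k_l}^j$ for every $l$ and $j$. Given $\Omega$, the omitted $l$-th parts are determined by $\mathbf{a}_l$. Taking products in (\ref{leak}),
\[
\Pr(\Omega\mid\mathbf{a})=\Xi(\Omega)\prod_{l=1}^\kappa\mathbf{1}\{\mathbf{a}_l\text{ is compatible with }\Omega\}.
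\]
Here compatibility means that the omitted entries are in range. The measure $\Xi$ does not depend on $\mathbf{a}$, and its total mass is at most
\begin{equation}
\label{mass}
(1+1/A)^{300\kappa bT}\le2^{bT/2^{\kappa+2}}.
\end{equation}

Fix $\Omega$, the sets, the shifts and the random string, and let $\mathbf{a}$ vary. A device that stores no entry of $K$ now has fixed losses, so its bits are determined by the earlier bits. There are therefore at most $2^{R_1}$ transcripts, and each determines $X$.

Since $K$ is separated, the losses of every device are independent of at least one $\mathbf{a}_l$. Each compatibility condition involves only one $\mathbf{a}_l$, and $\kappa\ge2$. So the compatible keys that produce a given transcript form a cylinder intersection.

Expand $\prod_j\varphi_j$ into fewer than $2^{mT}$ terms. With the sets and shifts fixed, each term is $\pm\Psi$ for some nonzero $t_1,\dots,t_T$. Apply (\ref{disc}) to each term and each transcript, sum over $\Omega$ using (\ref{mass}), and average over the sets, shifts and random string. Together with (\ref{top}), this gives
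\[
\frac14\le2^{mT}\cdot2^{R_1}\cdot2^{bT/2^{\kappa+2}}\cdot(\kappa2^{-b})^{T/2^\kappa}.
\]
By (\ref{room}), it follows that $R_1\ge bT/2^{\kappa+1}$. Therefore
\[
R\ge\frac{\tau\,bT}{24\kappa\,2^{\kappa+1}}\ge\frac{\tau DT_0}{C_\kappa\log T_0}
\]
for large $C_\kappa$. Some instance in the support of $\mathcal{D}_\emptyset$ has at least this expected cost. This proves Theorem~\ref{main}.

\subsection{The round model}
Under the conditions of Corollary~\ref{rounds}, we have $N\ge2$ and $\tau\ge N/(2d)\ge N^\zeta$. So $\tau^\kappa\ge N^2\ge2N$, and Theorem~\ref{main} applies. Whether a round is run is independent of its stragglers. The expected number of bits is therefore $N(1-p)B$ times the expected number of rounds. Dividing the bound of Theorem~\ref{main} by $N(1-p)B$ and using $\tau\ge N/(2d)$ gives the lower bound. The upper bound is the second part of Proposition~\ref{upper}.

\end{document}
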